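\documentclass[10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\ws}{\rightharpoonup^{*}}
\title{A Sharp Chattering Threshold for Harvest Quadrature\\ in Lotka--Volterra Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the rule used to count the catch makes computed harvesting controls chatter. The model is the diffusive Lotka--Volterra system in one space dimension, with positive initial prey, a positive prey tracking weight and smooth targets. It is discretized by a Patankar scheme. The mesh size $h$ and time step $\tau$ tend to zero, each bounded by a positive power of the other.

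If the catch is the flux removed by the scheme, every sequence of stationary controls is relatively compact in $L^2$. This holds for all effort penalties $\lambda\ge0$, with no second-order condition and no assumption on the structure of the limit. If the catch is counted at the old state, there is a pointwise threshold. Let $\lambda\to0$ and $\lambda/\tau\to\kappa$, and let $\eta$, $q$ and $v_2$ be the price, the catchability and the limiting prey density. Weakly convergent stationary controls converge strongly where $\kappa>2\eta q^2v_2$. On the part of the singular set where $\kappa<2\eta q^2v_2$, local minimizers sit at a bound on an asymptotic fraction at least $1-\kappa/(2\eta q^2v_2)$ of the cells, and strong convergence fails.

On a fixed spatial grid, we bound the temporal variation of all stationary flux controls independently of $\tau$. We also give data for which strict old-state local minimizers converge weakly to a saddle point, with a cost gap that refinement does not remove.
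\end{abstract}

{\small\textbf{Keywords:} reaction--diffusion, optimal harvesting, singular control, numerical chattering, Patankar scheme, compactness.}

\section{Introduction}

A harvesting problem with a small effort penalty is close to one that is linear in the effort. Its solutions typically have a singular set, where the effort lies strictly between its bounds. Rapid switching there costs almost nothing, so a small discretization error can decide whether the computed control is smooth or chatters.

Autran \cite{Autran} isolated one such error. In a positive scheme for predator and prey densities $v_1,v_2$, the effort $u^n$ removes $\tau qu^nv_2^{n+1}$ prey during step $n$. Suppose the objective instead pays the price $\eta$ for
\[
\tau qu^n\bigl((1-\zeta)v_2^n+\zeta v_2^{n+1}\bigr),\qquad 0\le\zeta\le1 .
\]
The choice $\zeta=1$ is the flux rule, and $\zeta=0$ is the old-state rule. In \cite{Autran}, the old-state rule creates an extra local minimum in examples with two time steps. The experiments there show much more. Under time refinement, the temporal variation of the old-state control first grows from $5.4$ to $19.4$ and then falls to $2.3$. For the flux rule it stays near $2.2$. The $O(\tau)$ comparison of Hessians in \cite{Autran} does not cover this transition, which takes place when the penalty $\lambda$ is itself of order $\tau$.

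A formal calculation suggests where it lies. With harvesting alone, the excess payment in one step is $(1-\zeta)\eta q^2\tau^2(u^n)^2v_2^{n+1}$. It cancels the penalty $\lambda\tau(u^n)^2/2$ when
\begin{equation}\label{eq:threshold}
\lambda=c_\zeta\tau v_2,\qquad c_\zeta:=2(1-\zeta)\eta q^2 .
\end{equation}
Theorem~\ref{th:main} shows that \eqref{eq:threshold} is the exact threshold for the full system in one space dimension, point by point on the singular set. It assumes positive initial prey, a positive prey tracking weight, smooth targets and polynomially related steps $h,\tau\to0$. Above the threshold, all weakly convergent stationary controls converge strongly. Below it, no sequence of local minimizers does. Diffusion and predation enter only through the value of $v_2$. The flux rule needs no penalty at all, and it is the only rule in the family with this property.

Stationary controls cannot be analyzed by comparing costs, and the limiting cost need not be convex. We use a local argument instead. The switching function solves a fourth-order equation with a sign-type absorption term. An energy iteration shows that, once it is small on a rectangle, it nearly vanishes on a smaller one. The terms of order $\lambda+\tau$ then determine whether the control oscillates.

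Chattering of computed singular controls is well documented, and is usually treated by regularization or by imposing the arc structure \cite{Atkins,PagerRao}. Convergence results without a coercive penalty are available under second-order and structural assumptions \cite{Felgenhauer,CMR}. Section~\ref{sec:related} compares them with ours and credits the methods used in the proofs.

\section{Continuous problem and discrete objectives}

\subsection{State, cost and switching function}

On $Q:=(0,1)\times(0,T)$, with homogeneous Neumann conditions, consider
\[
\partial_tv_1-\mu_1\partial_x^2v_1=v_1(-m+\alpha v_2),\qquad
\partial_tv_2-\mu_2\partial_x^2v_2=v_2(r-\beta v_1-qu),\qquad v_i(0)=v_i^0 .
\]
Admissible controls satisfy $0\le u\le U$. The \emph{unpenalized cost} is
\[
j(u):=\frac12\sum_{i=1}^2\gamma_i\|v_i-v_i^d\|_{L^2(Q)}^2-\eta q\int_Quv_2 .
\]
The following assumptions hold throughout:
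\begin{itemize}
\item $\mu_1,\mu_2,m,r,\alpha,\beta,q,U,\eta,\gamma_2>0$ and $\gamma_1\ge0$;
\item $v_i^0\in H^1(0,1)$, $v_1^0\ge0$ and $\min v_2^0>0$;
\item $v_i^d\in C^\infty(\overline Q)$, with $\partial_xv_i^d=0$ at $x=0,1$.
\end{itemize}
The reference data of \cite{Autran} satisfy them. The adjoint has Neumann conditions and zero terminal values, and solves
\begin{equation}\label{eq:adjc}
\begin{aligned}
-\partial_tp_1-\mu_1\partial_x^2p_1&=\gamma_1(v_1-v_1^d)-mp_1+v_2(\alpha p_1-\beta p_2),\\
-\partial_tp_2-\mu_2\partial_x^2p_2&=\gamma_2(v_2-v_2^d)+rp_2+v_1(\alpha p_1-\beta p_2)-qu\psi .
\end{aligned}
\end{equation}
Here $\psi:=\eta+p_2$ is the \emph{switching function}. The gradient of $j$ is $-qv_2\psi$. A control is an \emph{extremal} if $u=U$ a.e.\ where $\psi>0$ and $u=0$ a.e.\ where $\psi<0$. If $\delta v$ is the tangent state in direction $\xi$, then
\begin{equation}\label{eq:hessc}
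j''(u)[\xi,\xi]=\int_Q\gamma_1\delta v_1^2+\gamma_2\delta v_2^2+2(\alpha p_1-\beta p_2)\delta v_1\delta v_2-2q\psi\xi\,\delta v_2 .
\end{equation}

\subsection{Positive step and harvest quadrature}

Let $h=1/M$ and $\tau=T/N$. Write $L$ for the three-point Laplacian on the nodes $x_i=ih$, with even reflection at both ends. Let $\ip{\cdot}{\cdot}_h$ be the trapezoidal inner product. Data are sampled at the nodes, and products of arrays are componentwise. The positive step of \cite{Autran} is
\begin{equation}\label{eq:scheme}
\begin{aligned}
(v_2^{n+1}-v_2^n)/\tau-\mu_2Lv_2^{n+1}&=rv_2^n-(\beta v_1^n+qu^n)v_2^{n+1},\\
(v_1^{n+1}-v_1^n)/\tau-\mu_1Lv_1^{n+1}&=-mv_1^{n+1}+\alpha v_1^nv_2^{n+1}.
\end{aligned}
\end{equation}
For $\zeta\in[0,1]$ and $\lambda\ge0$, problem $P_\zeta$ minimizes
\[
j^\zeta_{h,\tau}(u):=\tau\sum_{n=0}^{N-1}\Bigl[\sum_{i=1}^2\frac{\gamma_i}2\|v_i^n-v_i^{d,n}\|_h^2+\frac\lambda2\|u^n\|_h^2-\eta q\ip{u^n}{(1-\zeta)v_2^n+\zeta v_2^{n+1}}_h\Bigr]
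\]
over the box $[0,U]^{N(M+1)}$. Problem I evaluates all reaction terms in \eqref{eq:scheme} at level $n$ and uses $\zeta=0$. This is the IMEX problem of \cite{Autran}. Its reward also equals the prey that its state step removes.

A control is \emph{stationary} if it satisfies the first-order variational inequality on the box. A cell is \emph{free} if $0<u_i^n<U$. We identify arrays with their piecewise constant reconstructions on $Q$.

We use three results from \cite{Autran}.
\begin{itemize}
\item The discrete states are nonnegative and bounded, uniformly in the control and the mesh. For I, this requires small $\tau$ (Proposition~3.2 there).
\item If $h,\tau\to0$ and $u_k\ws u$ in $L^\infty(Q)$, the states converge in $L^2(Q)$ to the state of $u$. The discrete costs without the effort term converge to $j(u)$ (Theorem~5.2 and Appendix~D.3 there).
\item The discrete adjoint and gradient are given by \eqref{eq:system} below (Section~4.1 there).
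\end{itemize}
The cost is affine in $\zeta$, so these results extend from $\zeta\in\{0,1\}$ to $\zeta\in[0,1]$.

\section{The threshold under joint refinement}

Let $h_k,\tau_k\to0$. We assume that, for some fixed $K\ge1$,
\begin{equation}\label{eq:mesh}
h_k^K\le\tau_k\le h_k^{1/K}.
\end{equation}
This includes $\tau\sim h$, $\tau\sim h^2$ and $\tau\sim h^3$.

\begin{theorem}[Sharp chattering threshold]\label{th:main}
Fix $\zeta\in[0,1]$. Assume \eqref{eq:mesh}, $0\le\lambda_k\to0$ and $\lambda_k/\tau_k\to\kappa\in[0,\infty]$. Let $u_k$ be stationary for $P_\zeta$, with $u_k\ws\bar u$. Let $\bar v$ be the state of $\bar u$.
\begin{enumerate}
\item The limit $\bar u$ is an extremal. The singular set $\{0<\bar u<U\}$ agrees with an open set $S$ up to a null set, and $u_k\to\bar u$ in $L^2(Q\setminus S)$.
\item If $\zeta=1$, then $u_k\to\bar u$ in $L^2(Q)$. If $\zeta<1$, then $u_k\to\bar u$ in $L^2(S_+)$, where $S_+:=S\cap\{\kappa>c_\zeta\bar v_2\}$.
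\item Suppose that $\zeta<1$ and that the $u_k$ are local minimizers. Let $\nu$ be any weak-$*$ limit point of the indicators of their free cells. Then
\[
\nu\le\frac{\kappa}{c_\zeta\bar v_2}\qquad\text{a.e. on }S_-:=S\cap\{\kappa<c_\zeta\bar v_2\}.
\]
If $\tau_k/h_k^2\to0$, then $\nu=0$ a.e.\ on $S_-$. In either case, every measurable $B\subset S_-$ satisfies
\begin{equation}\label{eq:defect}
\liminf_{k\to\infty}\int_B|u_k-\bar u|^2\ge\int_B\Bigl(1-\frac\kappa{c_\zeta\bar v_2}\Bigr)\min\{\bar u,U-\bar u\}^2 .
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:system}--\ref{app:main}. Both $u_k$ and $\lambda_k/\tau_k$ always converge along a subsequence. The limit is not assumed to be optimal, isolated or regular. The right side of \eqref{eq:defect} is positive whenever $|B|>0$, so the constant $c_\zeta$ cannot be changed.

\begin{corollary}[Compactness with exact harvest accounting]\label{cor:flux}
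Assume \eqref{eq:mesh}, and let $\lambda_k\ge0$ be arbitrary. Every sequence of stationary controls of $P_1$, or of I, is relatively compact in $L^2(Q)$. If $\lambda_k\to0$ and local minimizers of $P_1$ converge weakly-$*$ to $\bar u$, then
\[
j''(\bar u)[\xi,\xi]\ge0\qquad\text{for all }\xi\in L^\infty(Q)\text{ vanishing outside }S .
\]
\end{corollary}

See Appendix~\ref{app:cor}.

For harvesting alone, \cite[Proposition~6.1]{Autran} finds a change of curvature at $\lambda=\eta q^2\tau v_2$, which is half the old-state value in \eqref{eq:threshold}. That calculation is made at zero effort, where $\psi=\eta$. On the singular set $\psi=0$, and a compensating term in the Hessian disappears.

\section{Temporal variation on a fixed spatial grid}

The refinement studies in \cite{Autran} also fix $h$ and let $\tau$ decrease. In that setting a stronger bound holds.

\begin{theorem}[Bounded variation of all stationary controls]\label{th:bv}
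Fix $h$, $\zeta$ and $\delta>0$. There is a constant $C$, independent of $\tau$ and of $\lambda\in[0,1]$, with the following property. Let $u$ be stationary for $P_\zeta$. If $\lambda\ge(1+\delta)c_\zeta\tau v_{2,i}^{n+1}$ at a node $i$ for $n_0\le n\le n_1\le N-2$, then
\[
\sum_{n=n_0}^{n_1}|u_i^{n+1}-u_i^n|\le C .
\]
For the flux rule, the bound holds at every node and on the whole time interval.
\end{theorem}

Appendix~\ref{app:bv} gives the proof. The constant may depend on $h$.

\section{Local minima that survive refinement}

The next result shows that both sides of the threshold occur. It also shows that chattering can hold a control at a point that is not optimal.

\begin{proposition}[A singular optimum and a trapped saddle]\label{prop:example}
There are spatially constant data, with positive initial densities and positive targets, for each of the following situations.
\begin{enumerate}
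\item The cost $j$ has a unique global minimizer, and its singular set has positive measure.
\item There are an extremal $\bar u$ that is not an $L^\infty$ local minimizer of $j$, and a number $\kappa_0>0$, with the following property. Let $\lambda=\kappa\tau$ with $0\le\kappa\le\kappa_0$. For all small $\tau$ and every $h$, problem $P_0$ has a strict local minimizer $u_\tau$, independent of $h$, such that $u_\tau\ws\bar u$ and
\[
\liminf_{h,\tau\to0}\bigl(j^0_{h,\tau}(u_\tau)-\min j^0_{h,\tau}\bigr)>0 .
\]
Under \eqref{eq:mesh}, and with $\lambda_k\to0$, no sequence of local minimizers of $P_1$ converges weakly-$*$ to $\bar u$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:example}. In the first situation, discrete global minimizers converge weakly-$*$ to the continuous one as $h,\tau,\lambda\to0$. Theorem~\ref{th:main} then applies to them. With $\lambda=0$ they converge strongly if and only if $\zeta=1$. In particular, the trapezoidal rule $\zeta=\frac12$ chatters.

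\section{Relation to existing work}\label{sec:related}

The scheme, the two harvest rules and the observation that the old-state rule rewards oscillation are due to Autran \cite{Autran}. That paper proves strong convergence of near-global minimizers for fixed $\lambda>0$. Harzer, De Schutter and Diehl \cite{Harzer} study spurious minima caused by integration error, and penalize an estimate of that error.

For semilinear ordinary differential equations, Felgenhauer \cite{Felgenhauer} proves first-order $L^1$ convergence for a discretized optimality system. She assumes a bang--singular--bang reference control and second-order conditions. For parabolic problems without an effort penalty, Casas, Mateos and R\"osch \cite{CMR} obtain state estimates from second-order conditions. Their control estimates need a further assumption on the adjoint. These papers give rates, which we do not. Theorem~\ref{th:main} instead covers all stationary sequences and arbitrary singular sets in space and time.

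Our local estimate adapts the energy method for dead cores in higher-order equations \cite{Bernis,ADS}, with an iteration of De Giorgi type. The sign test behind Theorem~\ref{th:bv} is a discrete form of the $L^1$ argument of Brezis and Strauss \cite{BS}. The saddle in Proposition~\ref{prop:example} comes from a diffusion-induced instability of the kind described by Brock and Xepapadeas \cite{BX}. Local minima that a variational limit does not detect are discussed in \cite{Braides}.

\section{Conclusion}

Under our assumptions, paying for exactly the prey that the scheme removes makes stationary controls compact, even with no effort penalty. Every other rule with $\zeta\in[0,1]$ has the threshold $\lambda=2(1-\zeta)\eta q^2\tau v_2$ on the singular set. Below it, local minimizers chatter, and for the old-state rule they can converge to a saddle.

The proofs use one space dimension and $\gamma_2>0$. They do not decide what happens on the level set $\kappa=c_\zeta\bar v_2$ when $\zeta<1$.

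\appendix

\section{Discrete bounds and the optimality system}\label{app:system}

We omit the index $k$, and write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of $L^2(Q)$. Smooth cutoffs are sampled on the grid. In Appendices~\ref{app:system}--\ref{app:main}, constants are independent of the mesh and of $\lambda$.

For an array $a=(a^n)_{0\le n<N}$, let $(a^\pm)^n:=a^{n\pm1}$ and
\[
\partial a:=\frac{a-a^-}\tau,\qquad\partial^*a:=\frac{a-a^+}\tau,\qquad A:=\partial-\mu_2L,\qquad A^*:=\partial^*-\mu_2L .
\]
With zero values at $n=-1$ and $n=N$, the starred operators are the adjoints. With this convention, set
\[
G:=A^{-1},\qquad\M:=\partial G=G\partial .
\]
Let $\nabla^\pm$ be the one-sided spatial difference quotients. Put $|\nabla a|^2:=|\nabla^+a|^2+|\nabla^-a|^2$ and $|a^n|_1^2:=\ip{-La^n}{a^n}_h$. We have
\begin{equation}\label{eq:product}
L(ab)=aLb+bLa+\nabla^+a\nabla^+b+\nabla^-a\nabla^-b,\qquad
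\ip\varphi{|\nabla a|^2}=\ip{L\varphi}{a^2}-2\ip{\varphi a}{La}.
\end{equation}
Call a family of arrays \emph{regular} if $\|\partial a\|+\|La\|+\max_n(\|a^n\|_\infty+|a^n|_1)$ is bounded. A prescribed initial level is omitted from the first two norms.

\begin{lemma}[Heat step]\label{lem:heat}
If $(\partial-\mu L)a$ is bounded in $L^2(Q)$, with $\mu>0$ and initial value bounded in discrete $H^1$, then $a$ is regular. The same holds backward in time. Regular arrays are uniformly H\"older continuous on the grid points, with exponent $1/4$, and their products are regular. Moreover,
\begin{equation}\label{eq:M}
\|\M f\|^2\le\ip f{\M f},\qquad\text{so that}\qquad\|\M\|\le1 .
\end{equation}
\end{lemma}

\begin{proof}
Use $2\tau\ip{\partial a^n}{-La^n}_h\ge|a^n|_1^2-|a^{n-1}|_1^2$. Expanding the square of $\partial a-\mu La$ and summing in time gives regularity. For $a=Gf$, the same inequality gives $\ip{Aa}{\partial a}\ge\|\partial a\|^2$, which is \eqref{eq:M}.

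The $H^1$ bound gives H\"older continuity in space. In time, combine $\|a^n-a^l\|_h\le C|t_n-t_l|^{1/2}$ with $\|b\|_\infty^2\le C\|b\|_h(\|b\|_h+|b|_1)$. Finally, $\nabla^\pm b^n$ are weighted partial sums of $Lb^n$, so $\|\nabla^\pm b^n\|_\infty\le\|Lb^n\|_h$. Hence $\|\nabla^\pm a\nabla^\pm b\|\le C\max_n|a^n|_1\|Lb\|$, and \eqref{eq:product} handles products.
\end{proof}

Align the time indices by setting
\[
z^n:=v_1^n,\quad y^n:=v_2^{n+1},\quad y_d^n:=v_2^{d,n+1},\quad p^n:=p_1^{n+1},\quad\psi^n:=\eta+p_2^{n+1},
\]
with $y^{-1}=v_2^0$. Define
\[
\eps:=(1-\zeta)\eta\tau,\qquad\Lambda:=\lambda+\eps,\qquad W:=\gamma_2(y-y_d)+\alpha zp+\eta(\beta z-r).
\]
The prey equation, the adjoint equations and the $L^2$ gradient $g$ become
\begin{equation}\label{eq:system}
\begin{aligned}
Ay&=ry^--(\beta z+qu)y,\\
\partial^*p-\mu_1Lp&=\gamma_1(z-v_1^d)^+-mp+y^+\bigl(\alpha p^+-\beta(\psi^+-\eta)\bigr),\\
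A^*\psi&=W+r\psi^+-(\beta z+qu)\psi+q\eps\,\partial^*u,\\
g&=\lambda u-qy\psi+q\eps\,\partial y .
\end{aligned}
\end{equation}
The superscript $+$ always denotes a time shift. The adjoint equations hold for $n\le N-2$. The terminal values are given by $p_1^N=0$ and
\[
\bigl(1-\tau\mu_2L+\tau(\beta z^{N-1}+qu^{N-1})\bigr)p_2^N=-\tau\zeta\eta qu^{N-1}.
\]
We remove the last term of the third equation by setting $\chi:=\psi-q\eps\M^*u$.

\begin{lemma}[Reduced system]\label{lem:reduced}
For arbitrary admissible controls, $y\ge c>0$, and $y,z,p,\psi,\chi,W$ are regular. Also $\|\chi-\psi\|\le C\eps$. Away from $t=0$ and $t=T$,
\begin{equation}\label{eq:pair}
A^*\chi=W+r\psi^+-(\beta z+qu)\psi,\qquad AW=-\gamma_2qy\,(u-s).
\end{equation}
The arrays $s$ and $\partial W-\gamma_2\partial y$ are uniformly bounded and equicontinuous on compact subsets of $Q$.
\end{lemma}

\begin{proof}
The minimum principle gives $\min y^n\ge\min y^{n-1}/(1+C\tau)$. The maximum principle and Gronwall's inequality bound the adjoints in $L^\infty$. The terminal equation for $p_2$ is one backward heat step from zero with bounded source. Since $\eps\partial^*u$ is bounded, Lemma~\ref{lem:heat} applies to the states, the adjoints and $\eps\M^*u=G^*(\eps\partial^*u)$. This proves regularity and the first equation in \eqref{eq:pair}. The bound on $\chi-\psi$ follows from \eqref{eq:M}.

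The second equation holds with
\[
\gamma_2qy\,s:=\gamma_2(ry^--\beta zy-Ay_d)+\alpha A(zp)+\eta\beta Az .
\]
The predator equation has the form $(\partial-\mu_1L)z=f$, where $f$ is a sum of products of regular arrays and does not contain $u$. For a time cutoff $\varphi\in C_c^\infty(0,T)$,
\[
(\partial-\mu_1L)(\varphi Lz)=\varphi Lf+(\partial\varphi)Lz^-
\]
is bounded in $L^2(Q)$. Thus $\varphi Lz$ is regular. The same argument applies to $\varphi Lp$, because the Neumann condition on $v_1^d$ bounds $Lv_1^d$. So $Lz$ and $Lp$ are bounded and equicontinuous, locally in time. The same follows for $\nabla^\pm z,\nabla^\pm p$ by summation, and for $\partial z,\partial p$ from their equations. The product rules now give the last assertion.
\end{proof}

Now let $h,\tau\to0$ and $u_k\ws\bar u$. By Lemma~\ref{lem:heat} and the Arzel\`a--Ascoli theorem, the states and adjoints converge uniformly along subsequences. In \eqref{eq:system}, the control is multiplied only by uniformly convergent factors, and $\eps\partial^*u\rightharpoonup0$. The limits therefore solve the state equation and \eqref{eq:adjc}. Uniqueness gives convergence of the whole sequence.

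Thus $\psi,\chi\to\bar\psi$ and $W\to\bar W$ uniformly. Both limits have $\partial_t$ and $\partial_x^2$ derivatives in $L^2(Q)$. Moreover $s\to\bar s$ locally uniformly, where the continuous function $\bar s$ is determined by the second equation in
\begin{equation}\label{eq:pairc}
(-\partial_t-\mu_2\partial_x^2)\bar\psi=\bar W+(r-\beta\bar v_1-q\bar u)\bar\psi,\qquad
(\partial_t-\mu_2\partial_x^2)\bar W=-\gamma_2q\bar v_2(\bar u-\bar s).
\end{equation}

\section{A local vanishing estimate}

Let $Q_R$ be the square of half-side $R$ about a fixed point. For arrays, norms on $Q_R$ are weighted sums over its grid points. We write $\|\cdot\|_R$ for the $L^2$ norm.

The next lemma also allows $h=\tau=0$. In that case $A$ and $A^*$ are differential operators, $\chi^+=\chi$, and the functions have $\partial_t$ and $\partial_x^2$ derivatives in $L^2$.

\begin{lemma}[Local vanishing]\label{lem:core}
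Fix $R_0,C_0>0$ and $b\ge108$. On an interior square $Q_{3R_0}$, suppose that $\chi$ has $C^{1/4}$ norm at most $C_0$ and that
\begin{equation}\label{eq:hyp}
|A^*\chi-W|\le C_0(|\chi|+|\chi^+|)+\omega,\qquad-\chi\,AW\ge C_0^{-1}|\chi|-\omega ,
\end{equation}
where $\omega\ge0$ and $\|\omega\|_{3R_0}\le C_0\Lambda$. Set
\[
\Lambda_*:=\Lambda+(h+\tau)^{b-1},\qquad F(R):=\|W\|_R^2+\|\chi\|_{L^1(Q_R)}+\Lambda_* .
\]
There are $\delta,C>0$, depending only on $R_0,C_0,b,\mu_2$, such that $F(2R_0)\le\delta$ implies $F(R_0)\le C\Lambda_*$. In that case, for each $0\le\varphi\in C_c^\infty(Q_{R_0})$ and small $h+\tau$,
\begin{equation}\label{eq:gain}
-\ip{\varphi\chi}{AW}\le C_\varphi\Lambda_*^{37/36}.
\end{equation}
\end{lemma}

\begin{proof}
Take $R_0\le R\le2R_0$ and $12(h+\tau)\le D\le R_0/2$. Write $F=F(R)\le1$.

Let $\varsigma$ be the maximum of $|\chi|$ on $Q_R$. By H\"older continuity, $|\chi|\ge\varsigma/2$ within distance $c\varsigma^4$ of a maximum point. The grid points of $Q_R$ within that distance have total weight at least $c'\varsigma^8$, even if the distance is below a mesh width. Hence $\varsigma\le CF^{1/9}$, and
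\begin{equation}\label{eq:chi}
\|\chi\|_R+\|\omega\|_R\le CF^{5/9},\qquad\|W\|_R\le F^{1/2}.
\end{equation}

Choose a cutoff $0\le\varphi_1\le1$ that equals one on $Q_{R-D/3}$ and vanishes outside $Q_{R-D/6}$. Its first two derivatives are $O(D^{-2})$. Test $A^*\chi$ with $\varphi_1\chi$. Use $2\chi\,\partial^*\chi\ge\partial^*(\chi^2)$, then \eqref{eq:product}, \eqref{eq:hyp} and \eqref{eq:chi}. This gives
\begin{equation}\label{eq:grad}
\|\nabla\chi\|_{R-D/3}^2\le CD^{-2}\|\chi\|_R\bigl(\|W\|_R+\|\chi\|_R+\|\omega\|_R\bigr)\le CD^{-2}F^{19/18}.
\end{equation}

Next let $0\le\varphi\le1$ vanish outside $Q_{R-D/2}$, with the same derivative bounds. Summation by parts gives
\[
\ip{\varphi W}W-\ip{\varphi\chi}{AW}=-\ip W{A^*(\varphi\chi)-\varphi A^*\chi}-\ip{\varphi W}{A^*\chi-W}.
\]
The commutator is bounded by $CD^{-2}(|\chi|+|\chi^+|+|\nabla\chi|)$ and is supported in $Q_{R-D/3}$. By \eqref{eq:chi} and \eqref{eq:grad},
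\begin{equation}\label{eq:energy}
\ip{\varphi W}W-\ip{\varphi\chi}{AW}\le CD^{-3}F^{1/2}F^{19/36}=CD^{-3}F^{37/36}.
\end{equation}

Take $\varphi=1$ on $Q_{R-D}$ and use the second inequality in \eqref{eq:hyp}. For $F_i:=F(R_0(1+2^{-i}))$ and $D=R_02^{-i-1}$, we obtain
\[
F_{i+1}\le C_18^iF_i^{37/36}+C_1\Lambda_*,\qquad C_1\ge1 .
\]
Choose $\delta\le1$ with $C_1\delta^{1/36}\le2^{-b-1}$. Since $b\ge108$, the bound $F_i\le\delta2^{-bi}$ passes from $i$ to $i+1$ as long as $2C_1\Lambda_*\le\delta2^{-b(i+1)}$. At such a step $D\ge R_0(h+\tau)^{1-1/b}$. This exceeds $12(h+\tau)$ if $\delta$ is small, because $(h+\tau)^{b-1}\le\delta$.

If the induction stops at $i$, then $F(R_0)\le F_i\le2^{b+1}C_1\Lambda_*$. If it never stops, then $F(R_0)=0$. Finally, \eqref{eq:energy} with $R=R_0$ and a fixed $D$ gives \eqref{eq:gain}.
\end{proof}

\section{Threshold proofs}\label{app:main}

\subsection{The singular set: proof of Theorem~\ref{th:main}, part 1}

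By \eqref{eq:system}, $g\to-q\bar v_2\bar\psi$ in $L^2(Q)$. We can therefore pass to the limit in the variational inequality, and $\bar u$ is an extremal. Where $\bar u\in\{0,U\}$, the sign of $u_k-\bar u$ is fixed, so weak convergence implies strong convergence. Set
\[
Z:=\{\bar\psi=0\},\qquad S:=\operatorname{int}Z\cap\{0<\bar s<U\}.
\]
Weak derivatives of a Sobolev function vanish a.e.\ on its zero set. Applying this along horizontal and vertical lines in \eqref{eq:pairc} gives $\bar W=0$, and then $\bar u=\bar s$, a.e.\ on $Z$. Hence $\{0<\bar u<U\}=Z\cap\{0<\bar s<U\}$ up to a null set. It remains to show that almost every point of this set is interior to $Z$.

Almost every such point $(x_0,t_0)$ is a density point of $Z$ with respect to parabolic cylinders. Define
\[
\psi_\rho(x,t):=\rho^{-4}\bar\psi(x_0+\rho x,t_0+\rho^2t),\qquad W_\rho(x,t):=\rho^{-2}\bar W(x_0+\rho x,t_0+\rho^2t).
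\]
Let $Z_\rho$ be the rescaled set, and let $E(\rho):=\|\psi_\rho\|_8+\|W_\rho\|_8$, with squares centered at the origin. For small $\rho$, the rescaled $\bar s$ stays away from $0$ and $U$ on $Q_8$. Extremality and \eqref{eq:pairc} then give
\[
|A^*\psi_\rho-W_\rho|\le C|\psi_\rho|,\qquad|AW_\rho|\le C,\qquad-\psi_\rho AW_\rho\ge c|\psi_\rho| .
\]
The interior $L^2$ estimate for the heat equation, followed by the embedding used in Lemma~\ref{lem:heat}, bounds both functions in $C^{1/4}(Q_4)$ by $C(E(\rho)+1)$. Both vanish a.e.\ on $Z_\rho$. Therefore
\[
E(\rho/2)\le C\bigl(\|\psi_\rho\|_4+\|W_\rho\|_4\bigr)\le C|Q_4\setminus Z_\rho|^{1/2}\bigl(E(\rho)+1\bigr).
\]
The measure on the right tends to zero, so $E(2^{-i})\to0$. Apply Lemma~\ref{lem:core} with $h=\tau=\Lambda=0$ and $R_0=1$. It gives $\psi_\rho=0$ on $Q_1$ for some $\rho>0$. \qed

\subsection{Above the threshold: proof of part 2}\label{app:above}

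Take a square $Q_{3R_0}$ with closure in $S$. If $\zeta<1$, take its closure in the open set $S_+$. On this square $\chi,W\to0$ and $s\to\bar u$ uniformly. Thus $e:=u-s$ tends weakly to zero there. Since the controls are bounded, it suffices to prove $\|\varphi e\|\to0$ for every $\varphi\in C_c^\infty(Q_{R_0})$.

By \eqref{eq:system},
\[
\chi=-\frac g{qy}+\Theta,\qquad\Theta:=\frac{\lambda u}{qy}+\eps\frac{\partial y}y-q\eps\M^*u,\qquad\|\Theta\|\le C\Lambda .
\]
Stationarity gives $u=0$ where $g>0$ and $u=U$ where $g<0$. Since $c\le s\le U-c$ on the square, $-ge\ge c|g|$. Hence
\begin{equation}\label{eq:sign}
-\chi AW=-\gamma_2ge+\gamma_2qye\Theta\ge c|\chi|-C|\Theta| .
\end{equation}
So \eqref{eq:hyp} holds with $\omega=C(|\Theta|+|\psi-\chi|+|\psi^+-\chi^+|)$. By \eqref{eq:mesh}, we can choose $b$ such that $(h+\tau)^{b-1}=o(\tau^2h^4)$. As $F(2R_0)\to0$, Lemma~\ref{lem:core} applies for large $k$.

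Along indices with $\Lambda\le(h+\tau)^{b-1}$, the second equation in \eqref{eq:pair} gives
\[
\|\varphi e\|\le C\tau^{-1}h^{-2}\|W\|_{R_0}\le C\tau^{-1}h^{-2}\Lambda_*^{1/2}\to0 .
\]
Along the other indices, $\Lambda_*\le2\Lambda$. The identity in \eqref{eq:sign}, the sign of $ge$, and \eqref{eq:gain} with cutoff $\varphi^2$ give
\begin{equation}\label{eq:small}
\ip{\varphi^2ye}\Theta=\frac\lambda q\ip{\varphi^2e}u+\eps\ip{\varphi^2e}{\partial y}-q\eps\ip{\M(\varphi^2ye)}u\le o(\Lambda).
\end{equation}

We evaluate the three terms. Since $LW$ is bounded in $L^2$ and $W\to0$, \eqref{eq:product} shows that $\nabla W\to0$ in $L^2(Q_{2R_0})$. Hence, for $\phi\in\{\varphi,\varphi^2\}$,
\[
A(\phi W)=-\gamma_2q\phi ye+o(1),\qquad\partial(\phi W)=\phi\,\partial W+o(1)\qquad\text{in }L^2(Q).
\]
Because $\partial(\phi W)=\M A(\phi W)$, it follows that
\begin{equation}\label{eq:dW}
\phi\,\partial W=-\gamma_2q\,\M(\phi ye)+o(1).
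\end{equation}
Both $\varphi e$ and $\varphi\,\partial W$ tend weakly to zero. By Lemma~\ref{lem:reduced}, their inner products with $\varphi s$ and $\varphi(\partial W-\gamma_2\partial y)$ vanish in the limit. Consequently,
\begin{align*}
\ip{\varphi^2e}u&=\|\varphi e\|^2+o(1),\\
\ip{\varphi^2e}{\partial y}&=\gamma_2^{-1}\ip{\varphi e}{\varphi\,\partial W}+o(1),\\
-q\ip{\M(\varphi^2ye)}u&=\gamma_2^{-1}\ip{\varphi e}{\varphi\,\partial W}+o(1).
\end{align*}
Let $Y$ be the maximum of $\bar v_2$ on the support of $\varphi$. By \eqref{eq:dW} and \eqref{eq:M}, $\|\varphi\,\partial W\|\le\gamma_2qY\|\varphi e\|+o(1)$. Since $2q^2\eps=c_\zeta\tau$, inequality \eqref{eq:small} becomes
\[
(\lambda-c_\zeta\tau Y)\|\varphi e\|^2\le o(\Lambda).
\]
If $\zeta=1$, the coefficient equals $\Lambda$. If $\zeta<1$, then $\kappa>c_\zeta Y$, and the coefficient is at least $c\Lambda$ for large $k$. In both cases $\|\varphi e\|\to0$. \qed

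\subsection{Below the threshold: proof of part 3}

We may assume $\kappa<\infty$. Pass to a subsequence along which the indicators of the free cells converge to $\nu$. For a direction $d$, the tangents have zero initial values and satisfy
\[
A\,\delta y=r\,\delta y^--(\beta z+qu)\delta y-\beta y\,\delta z-qyd,
\]
together with the linearized predator equation. The state equations are bilinear. Differentiating the Lagrangian twice therefore gives
\begin{equation}\label{eq:hess}
\begin{aligned}
D^2j^\zeta_{h,\tau}[d,d]={}&\lambda\|d\|^2+2q\eps\ip d{\partial\delta y}-2q\ip{\psi d}{\delta y}\\
&+\gamma_1\|\delta z\|^2+\gamma_2\|\delta y^-\|^2+2\ip{\alpha p-\beta(\psi-\eta)}{\delta z\,\delta y}.
\end{aligned}
\end{equation}
At a local minimizer, this is nonnegative for every $d$ supported on free cells.

\emph{Directions.} Fix a small square with closure in $S_-$. Let $Y$ be the value of $\bar v_2$ at its center, and let $|\bar v_2-Y|\le\epsilon_0$ on it. Take a smooth $\varphi$ supported in this square.

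Fix $\ell\ge2$ and divide the time indices into blocks of length $\ell$. Let $\sigma\in\mathbf R^\ell$ be a unit vector with zero sum, extended periodically in time. At each node and in each block, let $\Pi$ be the orthogonal projection onto the zero-sum vectors supported on free cells. Put $d:=\varphi_\flat\Pi\sigma$, where $\varphi_\flat$ is $\varphi$ frozen at the first time of each block. Then
\begin{equation}\label{eq:proj}
\ip d{\varphi\sigma}=\|d\|^2+o(1),\qquad\|\varphi\sigma\|^2\to\ell^{-1}\int_Q\varphi^2 .
\end{equation}

\emph{Curvature.} The block sums of $d$ vanish, so $d=\tau\partial a$ with $a$ uniformly bounded. Thus
\[
G(yd)=\tau\M(ya)-\tau G(a^-\partial y)=O(\tau)\qquad\text{in }L^2(Q).
\]
The pair $(\delta z,\ \delta y+qG(yd))$ solves a linear system with bounded coefficients and a source of $L^2$ norm $O(\tau)$. Gronwall's inequality and Lemma~\ref{lem:heat} give
\[
\|\delta z\|+\|\delta y\|=O(\tau),\qquad\partial\delta y=-q\M(yd)+O(\tau).
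\]
Also $\psi\to0$ uniformly on the square. Divide \eqref{eq:hess} by $\tau$ and use $\|\M\|\le1$:
\begin{equation}\label{eq:necessary}
c_\zeta Y\ip d{\M d}\le(\kappa+c_\zeta\epsilon_0)\|d\|^2+o(1).
\end{equation}

Choose a periodic sequence $\Sigma$ with $\Sigma-\Sigma^+=\sigma$. For $f:=\tau\varphi\Sigma$, both $\partial^*f$ and $A^*f$ equal $\varphi\sigma+O(\tau)$. Since $\M^*A^*f=\partial^*f$, we get $\M^*(\varphi\sigma)=\varphi\sigma+O(\tau)$. By \eqref{eq:proj} and \eqref{eq:M},
\[
\|d\|^4=\ip{\M d}{\varphi\sigma}^2+o(1)\le\ip d{\M d}\,\|\varphi\sigma\|^2+o(1).
\]
With \eqref{eq:necessary}, this yields
\begin{equation}\label{eq:one}
\limsup_k\|d\|^2\le\frac{\kappa+c_\zeta\epsilon_0}{c_\zeta Y}\cdot\frac1\ell\int_Q\varphi^2 .
\end{equation}

\emph{Density of free cells.} Sum \eqref{eq:one} over an orthonormal basis of the $(\ell-1)$-dimensional space of zero-sum vectors. In each block, $\sum_\sigma|\Pi\sigma|^2$ is the rank of $\Pi$. This is at least the number of free cells minus one. Hence
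\[
\int_Q\varphi^2\Bigl(\nu-\frac1\ell\Bigr)\le\frac{\kappa+c_\zeta\epsilon_0}{c_\zeta Y}\int_Q\varphi^2 .
\]
Let $\ell\to\infty$. As $\varphi$ is arbitrary, $\nu\le(\kappa+c_\zeta\epsilon_0)/(c_\zeta Y)$ a.e.\ on the square. Covering $S_-$ by smaller and smaller squares proves $\nu\le\kappa/(c_\zeta\bar v_2)$.

If $\tau/h^2\to0$, then $\M d=d+\tau\mu_2\M La=d+o(1)$. On squares with $\kappa+c_\zeta\epsilon_0<c_\zeta Y$, inequality \eqref{eq:necessary} forces $\|d\|\to0$. The same summation gives $\nu=0$.

On a cell that is not free, $|u_k-\bar u|\ge\min\{\bar u,U-\bar u\}$. Applying the bound on $\nu$ along a subsequence that attains the lower limit gives \eqref{eq:defect}. \qed

\subsection{Proof of Corollary~\ref{cor:flux}}\label{app:cor}

Consider $P_1$. Along a subsequence with $\lambda_k\ge c>0$, the control is the projection of $qy\psi/\lambda$ onto $[0,U]$, and is equicontinuous. Along a subsequence with $\lambda_k\to0$, Theorem~\ref{th:main} applies after a further extraction.

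For I, the state, adjoint and gradient formulas in \cite[Section~3.2 and Appendix~C.1]{Autran} give
\[
Ay=(r-\beta z-qu)y^-,\qquad A^*\psi=W+(r-\beta z^+-qu^+)\psi^+,\qquad g=\lambda u-qy^-\psi ,
\]
with $W:=\gamma_2(y-y_d)+\alpha z^+p^++\eta(\beta z^+-r)$. Here $\min y^n\ge(1-C\tau)\min y^{n-1}$, and the equations for $z$ and $p$ still do not contain $u$. The proof of Lemma~\ref{lem:reduced} gives $AW=-\gamma_2qy^-(u-s)$, with the same properties of $s$. The proofs of parts 1 and 2 then apply with $\eps=0$, $\chi=\psi$ and $\Theta=\lambda u/(qy^-)$.

For the second-order statement, let $d_k$ be the cell average of $\xi$ on free cells, and zero elsewhere. Since $u_k\to\bar u$ in measure, the free cells cover $S$ up to measure $o(1)$. Thus $d_k\to\xi$ in $L^2(Q)$. The tangents are regular and converge uniformly to the continuous tangent. Passing to the limit in \eqref{eq:hess} shows that \eqref{eq:hessc} is nonnegative. \qed

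\section{Proof of Theorem~\ref{th:bv}}\label{app:bv}

Here $h$ is fixed, so $L$ is bounded. Write $\Delta a^n:=a^{n+1}-a^n$. Call an array \emph{slow} if it is bounded and $\Delta a=O(\tau)$, uniformly in $\tau$, $\lambda$ and the stationary control. The states and adjoints are slow. So is any array of size $O(\tau)$.

In this appendix, set
\[
\chi:=\psi-q\eps u,\qquad w:=-(\mu_2L\chi+W+r\chi^+-\beta z\chi),\qquad\Gamma:=\frac\lambda{qy}-2q\eps,\qquad f:=\frac{\mu_2Ly+ry^-}y-\beta z .
\]
The arrays $\chi,w,f$ are slow, and \eqref{eq:system} gives
\begin{equation}\label{eq:row}
\Delta\chi=\tau\bigl(w+qu\chi+O(\eps)\bigr),\qquad\frac g{qy}=\Gamma u+\eps f-\chi,\qquad\partial y=y(f-qu).
\end{equation}

Suppose that $\Delta u^n>0$ at some node. Then $u^n<U$ and $u^{n+1}>0$, so $g^{n+1}\le0\le g^n$. We have $\Gamma=O(\Lambda)$ and $\Delta\Gamma=O(\tau\Lambda)$. Therefore \eqref{eq:row} implies
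\begin{equation}\label{eq:jump}
\chi^n\le C\Lambda,\qquad\chi^{n+1}\ge-C\Lambda,\qquad\tau w^n\ge\Gamma^n\Delta u^n-C\tau\Lambda .
\end{equation}
If $\Delta u^n<0$, the same inequalities hold for $-\chi$, $-w$ and $-\Delta u$. At every jump, it follows that $|\chi^n|\le C(\lambda+\tau)$ and $\lambda|\Delta u^n|\le C\tau$. Hence $u\chi$ is slow at all nodes, and \eqref{eq:row} shows that $\partial\chi$ is slow. The arrays $\partial z$ and $\partial p$ are slow by their equations. Taking the difference quotient of $w$ gives
\begin{equation}\label{eq:w}
\partial w=\gamma_2qy\,e,\qquad\text{where }u-e\text{ is slow}.
\end{equation}

Now fix the node and the range in the theorem. Discarding two indices at each end changes the sum by at most $4U$, so we may assume that \eqref{eq:row} and \eqref{eq:w} hold throughout. The threshold assumption gives $\Gamma^n\ge c\Lambda$. By \eqref{eq:jump}, there is $C_2$ such that
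\[
|\Delta u^n|\ge C_2\tau\quad\Longrightarrow\quad w^n\Delta u^n\ge0 .
\]
This includes the case $\Lambda=0$.

Put $\sigma_n:=\operatorname{sign}\Delta u^n$ at these indices, and $\sigma_n:=\operatorname{sign}w^n$ at the others. Then $\sigma_nw^n=|w^n|$ for every $n$, so $(\sigma_n-\sigma_{n-1})(w^n-w^{n-1})\ge0$. By \eqref{eq:w}, $(\sigma_n-\sigma_{n-1})e^n\ge0$. Summation by parts gives
\[
\sum_{n=n_0}^{n_1}|\Delta u^n|\le C+\sum_{n=n_0}^{n_1}\sigma_n\Delta e^n
=C+\sigma_{n_1}e^{n_1+1}-\sigma_{n_0}e^{n_0}-\sum_{n=n_0+1}^{n_1}(\sigma_n-\sigma_{n-1})e^n\le C' .
\]
This proves the theorem. \qed

\section{Proof of Proposition~\ref{prop:example}}\label{app:example}

\emph{Data.} For $q\in(0,1]$ and $\eta>0$, to be chosen below, take
\[
T=12,\quad U=2,\quad m=3,\quad\alpha=\gamma_1=\gamma_2=1,\quad\beta=q,\quad r=2q,\quad\mu_1=\mu_2=\pi^{-2},\quad v^0=(1,3).
\]
Let $\bar u(t)\in[1,2]$ be smooth, equal to $1$ on $[0,10]$ and to $2$ on $[11,12]$. Its state $\bar v$ equals $(1,3)$ on $[0,10]$. Let $\psi_0$ be smooth and nondecreasing, with zero set $[0,11]$ and $\psi_0(12)=1$.

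For part 1, take $\theta\equiv0$. For part 2, take a smooth $\theta(t)$ equal to $-2$ on $[0,5]$ and to $0$ on $[10,12]$, with $0\le\theta'\le\frac12$. Set $\bar\psi:=\eta\psi_0$, $p_2:=\bar\psi-\eta$ and $p_1:=qp_2+\theta$. These functions solve \eqref{eq:adjc} for the targets
\[
v_1^d:=\bar v_1+p_1'-3qp_2,\qquad v_2^d:=\bar v_2+\bar\psi'+\theta+2qp_2-q\bar u\bar\psi .
\]
Thus $\bar u$ is an extremal. We have $v_1^d>0$ and $v_2^d\ge\bar v_2-2-4q\eta$. Since $\bar v_2\to3$ uniformly as $q\to0$, both targets are positive once $q$ is small in terms of $\eta$.

For any admissible $u$, put $a_i:=v_i-\bar v_i$. Testing the difference of the state equations with $(p_1,p_2)$ gives the exact identity
\begin{equation}\label{eq:exact}
j(u)-j(\bar u)=\int_Q\tfrac12a_1^2+\tfrac12a_2^2+\theta a_1a_2+q\bar\psi v_2(\bar u-u).
\end{equation}
The last term is nonnegative. If $a_2=0$, the state equations give $a_1=0$ and $u=\bar u$. With $\theta\equiv0$, this proves part 1. We turn to part 2.

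\emph{Spatially constant controls.} Let $\mathcal B$ be the set of spatially constant admissible controls with $\max_t|\int_0^t(u-\bar u)|\le\rho$. For small $\rho$, their states satisfy $v_1\ge\frac12$ on $[0,10]$. On that interval,
\[
a_1a_2=\frac{\mathrm d}{\mathrm dt}(v_1-1-\log v_1),\qquad0\le v_1-1-\log v_1\le a_1^2 .
\]
Integration by parts gives $\int\theta a_1a_2\ge-\frac12\int a_1^2$. By \eqref{eq:exact}, $\bar u$ is the unique minimizer of $j$ on $\mathcal B$.

\emph{A direction of negative curvature.} Let $X\in C_c^\infty(0,5)$. The functions
\[
\delta v_1=X\cos\pi x,\qquad\delta v_2=(X+X')\cos\pi x
\]
solve the linearized predator equation. The linearized prey equation then defines a bounded direction $\xi$ supported in $0<t<5$, where $\bar u=1$. By \eqref{eq:hessc},
\[
j''(\bar u)[\xi,\xi]=\tfrac12\int_0^5(X'^2-2X^2)\,\mathrm dt .
\]
This is negative when $X$ is close to $\sin(\pi t/5)$ in $H^1$. So $\bar u$ is not a local minimizer. Corollary~\ref{cor:flux} gives the assertion about $P_1$.

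\emph{Discrete minimizers.} Let $u_\tau$ minimize $j^0_{h,\tau}$ over the grid controls in $\mathcal B$. This problem does not depend on $h$. Convergence of the costs and uniqueness on $\mathcal B$ give $u_\tau\ws\bar u$. Changing the effort at one time step preserves this convergence and, for small $\tau$, membership in $\mathcal B$.

Let $d$ equal one at step $n$ and zero at all other steps. Its tangents are bounded by $Cq\tau$, with $C$ independent of $q\le1$ and of $\eta$. Also $\delta y^{n-1}=0$ and $\delta y^n=-q\tau y^n(1+O(\tau))$. Along the whole segment $0\le u^n\le2$ through $u_\tau$, formula \eqref{eq:hess} gives
\[
\tau^{-2}D^2j^0_{h,\tau}[d,d]\le\kappa+q^2\bigl[C_3-2\eta\bar v_2(t_n)\bigl(1-\psi_0(t_n)\bigr)\bigr]+o(1),
\]
uniformly in $n$. The constant $C_3$ and a positive lower bound for $\bar v_2$ are independent of $q\le1$ and $\eta$. Choose $\eta$ so that $\eta\bar v_2\ge C_3+2$ for all $q\le1$. Then choose $q$ to make the targets positive, and set $\kappa_0:=q^2$.

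Where $\psi_0(t_n)\le\frac12$, the cost is strictly concave in $u^n$ for small $\tau$. Its minimum over $[0,2]$ is therefore at an endpoint, with nonzero derivative. Where $\psi_0(t_n)>\frac12$, the gradient is negative for small $\tau$, so $u_\tau^n=2$.

At a spatially constant control, the gradient is the same at every node. Hence, for every $h$, the control $u_\tau$ is a vertex of the full box, and the derivative along each feasible edge is strictly positive. It is a strict local minimizer. Finally, $j^0_{h,\tau}(u_\tau)\to j(\bar u)$. Cell averages of a control with lower continuous cost give $\limsup\min j^0_{h,\tau}<j(\bar u)$. \qed

\end{document}
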